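# Iterated-logarithm bounds for data-independent mixed-integer relaxations of the covering-type k-violation linear program

Claude

*Autonomous unpublished manuscript*

## Abstract

The covering-type $k$-violation linear program asks for a cheapest nonnegative vector satisfying all but $k$ of $m$ covering constraints. Its LP relaxation has integrality gap $k+1$. We ask how many integer variables a convex relaxation must keep to have a smaller gap if, like the LP, it sees the constraint data only through the left-hand sides.

For fixed $k$ and growing $m$, the bounds involve the $h$-fold iterated logarithm $\log^{(h)}m$. Gap $k$ is attained with $\log^{(k)}m+O(1)$ binary variables, and every gap below $k+1$ needs $(1-o(1))\log^{(k)}m$ of them. For integers $1\le j\le k/2$, gap $k+1-j$ needs $\Omega(\log^{(k+1-j)}m)$ integer variables and is attained with $O(\log^{(k+1-2j)}m)$. For growing $k$, an integer gap $\alpha\in[2,k]$ and $2k\le m\le 2^{2^{k/\alpha}}$, the number needed is $k/\alpha$ up to a factor $O(\log\alpha)$. The lower bounds allow any number of continuous variables and convex constraints.

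## 1 Introduction

Many models allow a few of their constraints to fail. Choosing which ones fail is a discrete decision, usually expressed by one binary variable per constraint. For covering constraints with right-hand sides scaled to 1, this gives the covering-type $k$-violation linear program (CKVLP):

$$\begin{array}{lll}\min&\sum_{j\in N}c_jx_j\\ \text{s.t.}&\sum_{j\in N}a_{ij}x_j+z_i\ge1&\forall i\in M,\\ &\sum_{i\in M}z_i\le k,\\ &\boldsymbol x\ge\boldsymbol 0,\quad \boldsymbol z\in\{0,1\}^M.\end{array}\tag{1}$$

Here $M=\{1,\dots,m\}$, $1\le k<m$, and $\boldsymbol c$ and $A=(a_{ij})$ are nonnegative.

Qiu et al. [12] prove that CKVLP is strongly NP-hard. Takazawa, Mizuno and Kitahara [14] obtain a $(k+1)$-approximation by scaling a solution of the LP relaxation; see also Ahmed and Xie [1]. They show that the gap of this LP is exactly $k+1$, and note that a better ratio calls for a stronger relaxation or another method. Dinitz and Gupta [5] use a different method, with ratios depending on the sparsity of $A$. Xie and Ahmed [15] obtain constant ratios by allowing more than $k$ violations.

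The number of integer variables in a formulation has also been studied. Lubin, Vielma and Zadik [11] bound it for exact formulations by their midpoint lemma. Hildebrand et al. [10] and Cevallos et al. [3] bound it for formulations of polytopes with a limited number of inequalities.

This paper concerns the relaxations between (1) and its LP. We consider *data-independent* relaxations, which impose on $A\boldsymbol x$ a mixed-integer convex condition depending only on $m$ and $k$. Let $I(m,k,\alpha)$ be the least number of integer variables in such a relaxation with gap at most $\alpha$. Let $B(m,k,\alpha)$ be the least number when these variables must be binary, so that $I\le B$. Logarithms have base 2. For fixed $k\ge2$ and $m\to\infty$, we obtain the following bounds.

| Gap $\alpha$ | $B(m,k,\alpha)$ |
|---|---|
| $\alpha\ge k+1$ | $0$, by [14] |
| $k\le\alpha<k+1$ | $(1+o(1))\log^{(k)}m$ |
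| $k+1-j$, for an integer $1\le j\le k/2$ | $\Omega(\log^{(k+1-j)}m)$ and $O(\log^{(k+1-2j)}m)$ |
| any $1\le\alpha<k+1$ | $\Omega(\log^{(\lfloor\alpha\rfloor)}m)$ and $O(\log^{(h)}m)$, where $h=\max\left\{1,\left\lfloor\frac{\alpha}{100\log(2(k+1)/\alpha)}\right\rfloor\right\}$ |
| $2\le\alpha<3$ | $(1+o(1))\log\log m$ |
| $1\le\alpha<2$ | $\lceil\log\binom mk\rceil$ |

The same bounds hold for $I$ up to constant factors. Thus no number of integer variables depending only on $k$ improves the gap $k+1$ at all. Lowering the gap by $j\le k/2$ removes between $j$ and $2j$ logarithms from $\log^{(k+1)}m$. Dividing the gap by a constant still leaves $\Theta(k)$ logarithms. Section 4 treats growing $k$.

Several ingredients are classical. The last row of the table is the parity argument of [11]. For binary variables and $\alpha=k$, our question turns out to be the multicolor Ramsey problem for the $k$-uniform clique on $k+1$ vertices, whose tower height is known [6, 7]. The configurations in our Ramsey lower bound are called daisies; see Sales [13]. Our construction combines the shift-graph coloring of Cole and Vishkin [4] with perfect hashing [8]. A Boolean relative of our problem is to write a threshold function as an OR of narrow CNFs [9]. The main difficulty here is that a construction must control all convex combinations of violation sets, and not only daisies.

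## 2 Mixed-integer relaxations

In this section, we define the relaxations and reduce them to labelings of $k$-subsets of $M$. Let $F$ be the set of $\boldsymbol y\in\mathbb R_+^m$ with at most $k$ coordinates below 1. Then (1) minimizes $\boldsymbol c^T\boldsymbol x$ subject to $\boldsymbol x\ge\boldsymbol 0$ and $A\boldsymbol x\in F$. We write $OPT$ for its value.

A *data-independent relaxation with $d$ integer variables* is a convex set $Q\subseteq\mathbb R^m\times\mathbb R^d$ such that each $\boldsymbol y\in F$ has some $\boldsymbol w\in\mathbb Z^d$ with $(\boldsymbol y,\boldsymbol w)\in Q$. It is *binary* if $Q\subseteq\mathbb R^m\times[0,1]^d$. Auxiliary continuous variables are covered, because projection preserves convexity. The relaxation gives the lower bound

$$OPT_Q=\inf\{\boldsymbol c^T\boldsymbol x:\ \boldsymbol x\ge\boldsymbol 0,\ \boldsymbol w\in\mathbb Z^d,\ (A\boldsymbol x,\boldsymbol w)\in Q\}.$$

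For $\alpha\ge1$, its *gap is at most $\alpha$* if $OPT\le\alpha\,OPT_Q$ for all feasible instances with the given $m$ and $k$.

Any labeling $w:\binom Mk\to\mathbb Z^d$ defines such a relaxation:

$$\begin{array}{lll}\min&\sum_{j\in N}c_jx_j\\ \text{s.t.}&\sum_{j\in N}a_{ij}x_j+\sum_{S\ni i}\lambda_S\ge1&\forall i\in M,\\ &\sum_S\lambda_S=1,\quad\sum_S\lambda_Sw(S)\in\mathbb Z^d,\\ &\boldsymbol x\ge\boldsymbol 0,\quad\boldsymbol\lambda\ge\boldsymbol 0.\end{array}\tag{2}$$

It has polynomially many variables and constraints when $k$ is fixed and $d\le m$. For $d=0$ it is equivalent to the LP relaxation of (1).

Call $w$ *$\alpha$-safe* if every random $k$-set $S$ with $\mathbb E\,w(S)\in\mathbb Z^d$ satisfies

$$\bigl|\{i\in M:\Pr[i\notin S]<1/\alpha\}\bigr|\le k.\tag{3}$$

**Lemma 1.** *$I(m,k,\alpha)\le d$ if and only if there is an $\alpha$-safe labeling with values in $\mathbb Z^d$. The same holds for $B$ and $\{0,1\}^d$.*

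*Proof.* Let $w$ be $\alpha$-safe and let $(\boldsymbol x,\boldsymbol\lambda)$ be feasible for (2). If $S$ has distribution $\boldsymbol\lambda$, then $(A\boldsymbol x)_i\ge\Pr[i\notin S]$. By (3), $A(\alpha\boldsymbol x)\in F$. Hence (2) has gap at most $\alpha$.

Conversely, let $Q$ have gap at most $\alpha$. The indicator vector of $M\setminus S$ lies in $F$. Let $w(S)$ be an integer vector accompanying it in $Q$.

Suppose that a random $S$ with integral mean label violates (3), and put $y_i=\Pr[i\notin S]$. By convexity, $(\boldsymbol y,\mathbb E\,w(S))\in Q$. There is $\eta\in[\frac1{\alpha+1},\frac1\alpha)$ such that $y_i\le\eta$ for at least $k+1$ indices. Consider the feasible instance

$$\begin{array}{lll}\min&x_1+(\alpha+1)x_2\\ \text{s.t.}&y_ix_1+x_2+z_i\ge1&\forall i\in M,\\ &\sum_{i\in M}z_i\le k,\quad\boldsymbol x\ge\boldsymbol 0,\quad\boldsymbol z\in\{0,1\}^M.\end{array}$$

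The point $\boldsymbol x=(1,0)$ gives $OPT_Q\le1$. A feasible solution satisfies some row with $y_i\le\eta$, so

$$1\le y_ix_1+x_2\le\eta\,(x_1+(\alpha+1)x_2).$$

Thus $OPT\ge1/\eta>\alpha$, a contradiction. Both directions preserve the property of being binary. □

The proof has two further consequences. First, solutions of our relaxations are rounded by scaling, as in [14]. Second, our lower bounds also apply to relaxations that depend on $A$, provided that every relaxed solution becomes feasible when multiplied by $\alpha$. Indeed, when $A$ is the identity matrix, this property gives (3) directly.

Call a family of $k$-sets *$\alpha$-safe* if (3) holds for every distribution on it. A random 0–1 vector has integral mean only if it is constant. Hence $B(m,k,\alpha)\le d$ if and only if $\binom Mk$ can be partitioned into at most $2^d$ families that are $\alpha$-safe.

## 3 A relaxation with $\log^{(h)}m+O(1)$ binary variables

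In this section, we fix $k$, construct a partition into few safe families, and then prove the lower bounds.

For a $k$-set $S$, let $S(p)$ be its $p$-th smallest element. We call $p$ the *position* of this element. For an increasing tuple $J$ of positions, $S(J)$ is the corresponding tuple of elements. An *$r$-chain* in a family consists of members $S,S'$ and positions $p_1<\dots<p_{r+1}$ such that

$$S(p_i)=S'(p_{i+1})\qquad(i=1,\dots,r).$$

Fix $r\in\{1,\dots,k-1\}$ and put $K=\binom kr$. The following algorithm produces classes without $r$-chains.

**Algorithm 1**

**Step 1:** Define colorings $\chi_1,\dots,\chi_r$ of increasing tuples from $M$. Set $\chi_1(v)=v$. Given $\chi_s$, encode its colors by distinct binary strings of the least possible common length. Set

$$\chi_{s+1}(v_1,\dots,v_{s+1})=(p,\sigma),$$

where $p$ is the first bit at which $\chi_s(v_1,\dots,v_s)$ and $\chi_s(v_2,\dots,v_{s+1})$ differ, and $\sigma$ is the value of that bit in the former.

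**Step 2:** Fix a shortest list of maps from the colors of $\chi_r$ to $\{1,\dots,K\}$ such that every set of at most $K$ colors is mapped injectively by one of them.

**Step 3:** For each $k$-set $S$, take the first map $g$ in the list that is injective on the set of colors $\chi_r(S(J))$, where $J$ ranges over the increasing $r$-tuples of positions. The class of $S$ is given by $g$ and the table $\bigl(g(\chi_r(S(J)))\bigr)_J$. Output the classes.

**Lemma 2.** *Algorithm 1 is well defined. As $m\to\infty$, it outputs $O_k(\log^{(r)}m)$ classes, and no class contains an $r$-chain.*

*Proof.* We show by induction that

$$\chi_s(v_1,\dots,v_s)\ne\chi_s(v_2,\dots,v_{s+1})\quad\text{whenever }v_1<\dots<v_{s+1}.\tag{4}$$

This is clear for $s=1$, and (4) makes $\chi_{s+1}$ well defined. Suppose that $\chi_{s+1}(v_1,\dots,v_{s+1})$ and $\chi_{s+1}(v_2,\dots,v_{s+2})$ both equal $(p,\sigma)$. Then both sides of (4) have $p$-th bit $\sigma$, contrary to the choice of $p$.

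The coloring $\chi_s$ has at most $q_s$ colors, where $q_1=m$ and $q_{s+1}=2\lceil\log q_s\rceil$. Thus $\log q_r=O_k(\log^{(r)}m)$. A random map is injective on a given set of at most $K$ colors with probability at least $K!/K^K\ge e^{-K}$. There are at most $(q_r+1)^K$ such sets, so a union bound gives a list of $O_k(\log q_r)$ maps. There are at most $K^K$ tables, which gives the number of classes.

Suppose that a class with map $g$ contains an $r$-chain. Put $J=(p_1,\dots,p_r)$ and $J'=(p_2,\dots,p_{r+1})$. Since $S(J)=S'(J')$ and the tables of $S$ and $S'$ agree,

$$g(\chi_r(S(J)))=g(\chi_r(S'(J')))=g(\chi_r(S(J'))).$$

Injectivity gives $\chi_r(S(J))=\chi_r(S(J'))$, contradicting (4). □

Next, we show that a family without chains is safe. If a family $\mathcal F$ is not $\alpha$-safe, then there are a distribution on $\mathcal F$, a set $T=\{t_1<\dots<t_{k+1}\}$ and a real number $\beta>\alpha$ such that

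$$\Pr[t\notin S]\le1/\beta\qquad\forall t\in T.\tag{5}$$

It therefore suffices to bound $\beta$.

**Lemma 3.** *Let $\mathcal F$ contain no $r$-chain, where $1\le r\le k-1$, and suppose that (5) holds. Then $\beta\le k$ and $\beta\le(k+r+2)/2$. If $r=1$, then $\beta\le2$.*

*Proof.* Let $Y=\{t\in T:T\setminus\{t\}\in\mathcal F\}$. Suppose that $t_u,t_v\in Y$ with $u<v$. The sets $S=T\setminus\{t_u\}$ and $S'=T\setminus\{t_v\}$ satisfy $S(i-1)=t_i=S'(i)$ for $u<i<v$. Since there is no $r$-chain, $v-u\le r$. Hence $|Y|\le r+1\le k$.

Take $t\in T\setminus Y$. Every member of $\mathcal F$ misses one of the $k$ elements of $T\setminus\{t\}$, so $1\le k/\beta$.

Moreover, every member of $\mathcal F$ misses an element of $Y$ or at least two elements of $T\setminus Y$. Therefore

$$1\le\mathbb E\Bigl[|Y\setminus S|+\tfrac12|(T\setminus Y)\setminus S|\Bigr]\le\frac{k+1+|Y|}{2\beta}\le\frac{k+r+2}{2\beta}.$$

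If $r=1$, an element has the same position in all members that contain it. There are only $k$ positions, so some two elements of $T$ never occur together. This gives $1\le2/\beta$. □

A member of $\mathcal F$ may miss many elements of $T$ and contain many elements outside $T$. The next lemma handles such members more efficiently. It searches for a short interval of $T$ that has more elements than available positions.

**Lemma 4.** *Under the assumptions of Lemma 3,*

$$\beta\le r\Bigl(5+10\log\frac{k+1}{r}\Bigr).$$

*Proof.* Regard $t_0=0$ and $t_{k+2}=m+1$ as elements of every $S$, at positions $0$ and $k+1$. A *state* consists of a distribution on $\mathcal F$, indices $0\le u<v\le k+2$ and a number $\gamma>0$ such that:

- $\Pr[t\notin S]\le1/\gamma$ for all $t\in T$;
- with probability 1, $t_u$ and $t_v$ lie in $S$ at fixed positions $p_u$ and $p_v$;
- $p_v-p_u<v-u$.

Call $t_{u+1},\dots,t_{v-1}$ the *inner* elements, and call $L=v-u-1$ the *length* of the state. Fewer than $L$ positions lie strictly between $p_u$ and $p_v$. So $S$ always misses an inner element, and every state satisfies

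$$\gamma\le L.\tag{6}$$

By (5), there is a state with $u=0$, $v=k+2$, $\gamma=\beta$ and $L=k+1$.

We claim that a state with $\gamma>4r$ yields a state with parameter $\gamma-4r$ and length at most $3L/4$.

Draw $S$ and $S'$ independently, and let $U$ be the set of inner elements in $S\cap S'$. Form a digraph on the positions strictly between $p_u$ and $p_v$. For each $t\in U$, draw an arc from its position in $S$ to its position in $S'$. These arcs define a strictly increasing partial map. Hence each component is either a loop or a path, possibly a single vertex, along which positions are monotone.

An increasing path with $r$ arcs is an $r$-chain. So is a decreasing one, after exchanging $S$ and $S'$. Thus every path has at most $r-1$ arcs. The number of paths equals the number of vertices minus the number of arcs, which is at most $L-|U|$.

Call an inner element *stable* if it lies in both sets at the same position. The number of unstable inner elements is at most

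$$(L-|U|)+(r-1)(L-|U|)=r(L-|U|).$$

Since $\mathbb E[L-|U|]\le2L/\gamma$, their expected number is at most $2rL/\gamma$.

At least $L/2$ inner indices $i$ satisfy $\max\{i-u-1,\,v-i-1\}\le3L/4$. For one of them, $t_i$ is unstable with probability at most $4r/\gamma$. Writing $\pi_p=\Pr[S(p)=t_i]$, we get

$$\max_p\pi_p\ge\sum_p\pi_p^2\ge1-\frac{4r}{\gamma}.$$

Condition on $S(p)=t_i$ for a maximizing $p$. Each element of $T$ is now missed with probability at most

$$\frac{1/\gamma}{1-4r/\gamma}=\frac1{\gamma-4r}.$$

Since $p_v-p_u<v-u$, we have $p-p_u<i-u$ or $p_v-p<v-i$. Accordingly, $(u,i)$ or $(i,v)$ gives the new state. This proves the claim.

Let $j=\lceil\log_{4/3}((k+1)/r)\rceil$. If $\beta>4rj+r$, then $j$ applications of the claim give a state with $\gamma>r$ and $L\le r$, contradicting (6). Hence $\beta\le4rj+r$. The lemma follows because $4/\log(4/3)<10$. □

**Theorem 1.** *Fix integers $2\le h\le k$, and suppose that one of the following holds:*

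1. *$h\in\{2,k\}$ and $\alpha\ge h$;*
2. *$\alpha\ge(k+1+h)/2$;*
3. *$\alpha\ge10h\log(2(k+1)/h)$.*

*Then $B(m,k,\alpha)\le\log^{(h)}m+O_k(1)$ as $m\to\infty$.*

*Proof.* Run Algorithm 1 with $r=h-1$. By Lemma 2, its classes can be numbered with $\log^{(h)}m+O_k(1)$ bits. In the first two cases, they are $\alpha$-safe by Lemma 3. In the third case, they are $\alpha$-safe by Lemma 4, since $r\log(h/r)\le\log e$ and $h\ge2$ give

$$r\Bigl(5+10\log\frac{k+1}r\Bigr)\le5(h-1)+10\log e+10h\log\frac{k+1}h\le10h\log\frac{2(k+1)}h.$$

□

For the lower bound, put $\mathrm{tw}_1(x)=x$ and $\mathrm{tw}_{i+1}(x)=2^{\mathrm{tw}_i(x)}$. We use the following theorem of Erdős and Rado [7]. For every $h\ge2$ there is a constant $C_h$ with this property: if $q\ge2$ and the $h$-subsets of a set with at least $\mathrm{tw}_h(C_hq\log q)$ elements are colored with $q$ colors, then some $(h+1)$-set has all its $h$-subsets in one color.

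**Theorem 2.** *If $1\le\alpha<2$, then $I(m,k,\alpha)=B(m,k,\alpha)=\lceil\log\binom mk\rceil$. If $2\le\alpha<k+1$ and $h=\lfloor\alpha\rfloor$, then for fixed $k$ and $m\to\infty$,*

$$B(m,k,\alpha)\ge(1-o(1))\log^{(h)}m,\qquad I(m,k,\alpha)\ge\frac{1-o(1)}{\log(h+1)}\log^{(h)}m.$$

*Proof.* Let $w$ be an $\alpha$-safe labeling with $d$ coordinates.

First let $\alpha<2$. Suppose that two distinct sets have labels congruent modulo 2. The uniform distribution on them has integral mean label. It misses each element of their union with probability at most $1/2$, contrary to (3). Hence $2^d\ge\binom mk$. The partition into singletons attains this bound.

Now let $2\le\alpha<k+1$. Fix a set $R$ of $k-h$ rows. Color each $h$-subset $X$ of $M\setminus R$ by $w(R\cup X)$ modulo $h+1$. This uses at most $(h+1)^d$ colors, and at most $2^d$ if $w$ is binary.

Suppose that all $h$-subsets of an $(h+1)$-set $Y$ have the same color. Let $S=R\cup(Y\setminus\{y\})$ with $y$ uniform in $Y$. The mean label is integral, since it averages $h+1$ vectors that are congruent modulo $h+1$. Each of the $k+1$ elements of $R\cup Y$ is missed with probability at most $1/(h+1)<1/\alpha$. This contradicts (3).

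Thus $m-k+h<\mathrm{tw}_h(C_hq\log q)$ for every upper bound $q\ge2$ on the number of colors. Taking $h$ logarithms gives $\log q\ge(1-o(1))\log^{(h)}m$, and both bounds follow. □

Theorems 1 and 2 give the table in Section 1. For its third row, take $h=k+1-2j$ in case 2 of Theorem 1. For its fourth row, put $\rho=\log(2(k+1)/\alpha)\ge1$ and $h_0=\alpha/(100\rho)$. The function $10h\log(2(k+1)/h)$ increases on $(0,h_0]$, and its value at $h_0$ is

$$\frac{\alpha\,(\rho+\log(100\rho))}{10\rho}\le\alpha.$$

So case 3 applies whenever $\lfloor h_0\rfloor\ge2$. In both rows, $h=1$ is covered by $B\le\lceil\log\binom mk\rceil$.

## 4 Discussion

The additive constant in Theorem 1 grows quickly with $k$. When $m$ is moderate compared with $k$, the ratio $k/\alpha$ matters instead. In this range we split the rows into blocks and apply the scaling argument of [14] within each block. Let $\alpha$ be an integer with $2\le\alpha\le k$.

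**Algorithm 2**

**Step 1:** Set $\ell=k$ if $\alpha<16$, and $\ell=\lceil8k/\alpha\rceil$ otherwise. For a map $g:M\to\{1,\dots,\ell\}$, call the numbers $|S\cap g^{-1}(b)|$ the *loads* of $S$.

**Step 2:** Fix a shortest list of maps such that every $k$-set has all loads below $\alpha$ under one of them.

**Step 3:** Let $w(S)$ consist of the binary index of the first such map for $S$, followed by the $\ell$ loads. Output $w$.

**Theorem 3.** *Let $m\ge2k$ and let $\alpha\in\{2,\dots,k\}$. With absolute implied constants,*

$$\Omega\Bigl(\frac k\alpha\Bigr)\le B(m,k,\alpha)\le O\Bigl(\frac{k\log\alpha}{\alpha}+\log\log m\Bigr),$$

$$\Omega\Bigl(\frac k{\alpha\log\alpha}\Bigr)\le I(m,k,\alpha)\le O\Bigl(\frac k\alpha+\log\log m\Bigr).$$

*Proof.* *The labeling is safe.* Suppose that $\mathbb E\,w(S)$ is integral. Then all sets in the support use the same map. The mean loads $\kappa_1,\dots,\kappa_\ell$ are integers below $\alpha$ with sum $k$. If $\kappa_b+1$ elements of block $b$ were each missed with probability less than $1/\alpha$, its mean load would exceed $(\kappa_b+1)(1-1/\alpha)\ge\kappa_b$. So block $b$ has at most $\kappa_b$ such elements, and (3) holds. The same is true if each load is written with $\lceil\log\alpha\rceil$ bits.

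*The list is short.* Since $\ell=O(k/\alpha)$, both upper bounds follow if the list has length at most $2^{O(\ell)}\log m$. We choose maps at random and take a union bound over at most $m^k$ sets.

If $\alpha\ge\max\{16,2\log\ell\}$, a random map fails for a given set with probability at most

$$\ell\binom k\alpha\ell^{-\alpha}\le\ell(e/8)^\alpha\le2^{-\alpha/2}.$$

Then $O((k/\alpha)\log m)$ maps suffice.

Otherwise $k=O(\ell^2)$. We show that a random map succeeds with probability at least $e^{-\ell}$, so that $O(e^\ell k\log m)$ maps suffice. For $\alpha<16$, it is injective on the set with probability $k!/k^k\ge e^{-\ell}$.

For $\alpha\ge16$, throw a Poisson number of balls, with mean $\ell\alpha/2$, into $\ell$ bins. The bin counts are independent. By Chebyshev's inequality, each lies in $(\alpha/4,3\alpha/4)$ with probability at least $1/2$. If all do, then at least $k$ balls were thrown, and the first $k$ give loads below $\alpha$. The success probability is therefore at least $2^{-\ell}$.

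*Lower bounds.* Let $w$ be an $\alpha$-safe labeling with $d$ coordinates. The uniform distribution on the $k$-subsets of a $(k+1)$-set violates (3), so $d\ge1$. We may therefore assume $k\ge16\alpha$.

Let $\theta\in\{\alpha,8\alpha\}$ and $s=\lfloor k/(2\theta)\rfloor$. Fix $M'\subseteq M$ with $|M'|=k+s$, and represent each $k$-set $S\subseteq M'$ by the $s$-set $D=M'\setminus S$. Call $i$ *heavy* if $\Pr[i\in D]\ge1/\alpha$. By (3), every distribution on these sets with integral mean label has at least $s$ heavy elements.

We pass to a spread subfamily, as in proofs of the sunflower lemma [2]. Let $\mathcal G$ contain at least a $1/q$ fraction of the $s$-subsets of $M'$. Write $\mathcal G_C$ for the family of its members containing $C$, and choose $C$ maximal subject to $|\mathcal G_C|\ge\theta^{-|C|}|\mathcal G|$. Then each $i\notin C$ lies in a fraction $p_i<1/\theta$ of $\mathcal G_C$.

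The fraction of all $s$-sets that contain $C$ is at most $(s/(k+s))^{|C|}\le(2\theta)^{-|C|}$. Hence $\theta^{-|C|}/q\le(2\theta)^{-|C|}$, that is,

$$|C|\le\log q.\tag{7}$$

For binary labels, take $\theta=\alpha$ and $q=2^d$, and let $\mathcal G$ be a largest class of sets with equal labels. Under the uniform distribution on $\mathcal G_C$, only elements of $C$ are heavy. By (7), $d\ge s=\lfloor k/(2\alpha)\rfloor$.

For integer labels, take $\theta=8\alpha$, $u=\lceil\log(11\alpha)\rceil$ and $q=(\alpha u)^d$. Let $\mathcal G$ be a largest class of sets whose labels are congruent modulo $\alpha u$. Draw $\alpha u$ independent uniform members of $\mathcal G_C$. Their empirical distribution has integral mean label. An element $i\notin C$ is heavy for this distribution with probability at most

$$\binom{\alpha u}{u}p_i^u\le(e\alpha p_i)^u\le e\alpha p_i\,2^{1-u}\le\frac{p_i}{2}.$$

Since $\sum_{i\notin C}p_i\le s$, some outcome has at most $|C|+s/2$ heavy elements. By (7), $d\log(\alpha u)\ge s/2$, which gives the bound on $I$. □

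Two gaps remain. Theorem 3 leaves a factor $\log\alpha$ in the term involving $k$. Theorems 1 and 2 determine the number of logarithms exactly when $\alpha<3$ or $k\le\alpha<k+1$, and hence in all cases with $k\le3$, but not when $3\le\alpha<k$. We do not know whether $O_k(\log^{(\lfloor\alpha\rfloor)}m)$ variables always suffice.

Our lower bounds concern relaxations that are data-independent or are rounded by scaling. They do not restrict methods that use the columns of $A$ in other ways, such as those of [5].
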